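# A Short Proof that Computing the Maximum Singularity Degree for Semidefinite Programming is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum singularity degree (MSD) of a feasible semidefinite program is the largest number of steps that facial reduction can take on it. Hu proved that computing the MSD is NP-hard, using a structure theory for the longest facial reduction sequences. We give a short, direct reduction from 3SAT that needs only elementary linear algebra.

For matrices of order $n$, a sequence of $n$ steps has to begin with a rank-one matrix. In our instances, such a matrix yields a satisfying assignment. Conversely, a satisfying assignment yields all $n$ steps by an explicit formula. The instances have zero-one data matrices, zero right-hand side and singularity degree one.

**Key Words:** semidefinite program, facial reduction, maximum singularity degree, exposing vector, NP-hardness

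## 1 Introduction

Let $F$ be the feasible set of a *semidefinite programming (SDP)* problem. If $F$ is non-empty but contains no positive definite matrix, the *Facial Reduction Algorithm (FRA)* of Borwein and Wolkowicz [1] restores strict feasibility by passing to smaller and smaller faces of the cone. The number of facial reduction (FR) steps depends on the choices made along the way.

The least possible number of steps is the *singularity degree*, which governs the error bounds of Sturm [10]. The greatest possible number is the *maximum singularity degree (MSD)*. Im and Wolkowicz [5] relate the MSD to the numerical behavior of algorithms for *linear programming (LP)*. Hu [4] uses it to bound the singularity degree of relaxations of binary programs. Pataki [8] notes that the complexity of computing the singularity degree is unknown.

For the MSD, Hu [3, Theorem 3.3] proves NP-hardness. That proof rests on four preparatory results:

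1. the longest FR sequences are minimal;
2. for LP, minimal FR sequences are longest;
3. the MSD obeys an upper bound in terms of subproblems;
4. the MSD of a family of LP problems is given by a formula.

The reduction then preprocesses a 3SAT instance and replicates its clauses, so that the upper bound separates the two possible answers. The September 2026 revision of [3] shortens the LP theory, but its hardness proof still passes through the LP characterization and the upper bound; see Section 5.2 of that version.

We prove the same theorem by a different reduction, with the following features:

- It uses none of the four results above, and no preprocessing or replication of clauses.
- A formula with $q$ clauses leads to matrices of order $3q$. In the February 2024 version of [3] the order is $6q^2+p+1$, where $p$ is the number of variables.
- As in [3], the data matrices are zero-one and the right-hand side is zero, so the hardness is in the strong sense. In addition, all our instances have singularity degree one.

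Several ingredients are known. Choosing one literal from each clause while avoiding complementary pairs is the idea of Karp's reduction to CLIQUE [6]. Encoding a graph by zero entries of a positive semidefinite matrix is familiar from Lovász [7], and expressing quadratic equations through rank-one matrices is standard; see [11]. The dimension count in (3) below appears in Proposition 2.4 of the revision of [3], where it bounds the rank needed to search for an exposing vector. Multiplying a linear equation by a variable, as we do in (5), is the basic device of Sherali and Adams [9]. Our contribution is a family of instances in which one rank-one exposing vector is enough to obtain an FR sequence of full length.

Section 2 fixes the notation and defines the MSD. Section 3.1 restates an FR step in terms of quadratic forms, and Section 3.2 contains the proof.

## 2 Notation and Preliminaries

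We write $\mathbb{S}^n$ for the space of real symmetric $n\times n$ matrices with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\mathbb{S}^n_+$ for its positive semidefinite cone. The standard unit vectors are $e_1,\dots,e_n$. Entries of a vector $x$ and of a matrix $W$ are written $x(i)$ and $W(i,k)$.

Given $A_1,\dots,A_m\in\mathbb{S}^n$ and $b\in\mathbb{R}^m$, consider

$$F:=\mathbb{S}^n_+\cap\mathcal{L},\qquad \mathcal{L}:=\{X\in\mathbb{S}^n \mid \langle A_i,X\rangle=b(i)\text{ for } i=1,\dots,m\}, \tag{1}$$

and suppose that $F\neq\emptyset$. Then $\mathcal{L}^\perp=\{\sum_i y(i)A_i \mid b^Ty=0\}$. For $b=0$, this is the span of the data matrices.

The FRA starts from $\mathcal{K}_1:=\mathbb{S}^n_+$. An *FR step* at the face $\mathcal{K}_s$ picks an *exposing vector*

$$W_s\in\mathcal{L}^\perp\cap(\mathcal{K}_s^*\setminus\mathcal{K}_s^\perp),$$

where $\mathcal{K}_s^*$ is the dual cone, and moves to $\mathcal{K}_{s+1}:=\mathcal{K}_s\cap W_s^\perp$. The algorithm stops when no step is available. The list $(W_1,\dots,W_\ell)$ from a complete run is an *FR sequence* of length $\ell$. The least and the greatest length of an FR sequence are denoted by $\mathrm{SD}(F)$ and $\mathrm{MSD}(F)$. Both refer to the description (1).

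## 3 Maximum Singularity Degree for Semidefinite Programming

### 3.1 FRA for SDP

Each face $\mathcal{K}_s$ is the convex cone generated by the matrices $vv^T$, with $v$ ranging over a subspace $V_s\subseteq\mathbb{R}^n$. Initially $V_1=\mathbb{R}^n$. Since $\langle W,vv^T\rangle=v^TWv$, the definition of an FR step reads as follows:

> Pick $W_s\in\mathcal{L}^\perp$ such that the form $v^TW_sv$ is non-negative and not identically zero on $V_s$, and set
> $$V_{s+1}:=\{v\in V_s \mid v^TW_sv=0\}. \tag{2}$$

In particular, $W_1$ is non-zero and positive semidefinite, whereas later exposing vectors may be indefinite on $\mathbb{R}^n$. The first step lowers the dimension of the subspace by $\operatorname{rank}W_1$, and every other step lowers it by at least one. Hence an FR sequence of length $\ell\geq1$ satisfies

$$\operatorname{rank}W_1+(\ell-1)\leq n. \tag{3}$$

### 3.2 NP-hardness

We reduce from the following NP-complete problem; see [2].

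**3SAT**
INSTANCE: Clauses $c_1,\dots,c_q$, each a disjunction of three literals.
QUESTION: Does some truth assignment satisfy every clause?

The target is the decision problem considered in [3].

**MSD-SDP**
INSTANCE: Rational data $A_1,\dots,A_m,b$ for (1), and a positive integer $d$.
QUESTION: Is $\mathrm{MSD}(F)\geq d$?

**Theorem 3.1.** *MSD-SDP is NP-hard. This remains true for instances with zero-one data matrices, $b=0$, $d=n$ and $\mathrm{SD}(F)=1$.*

*Proof.* Write the $n:=3q$ literal occurrences of a 3SAT instance in a row, so that clause $c_j$ occupies the positions $C_j:=\{3j-2,3j-1,3j\}$. Two positions *conflict* if their literals are negations of each other. Put $\tau_j(W):=\sum_{i\in C_j}W(i,i)$ and define the subspace

$$\mathcal{W}:=\{W\in\mathbb{S}^n \mid W(i,k)=0\text{ whenever } i,k \text{ conflict, and }\tau_1(W)=\dots=\tau_q(W)\}. \tag{4}$$

**The instance.** Set $b:=0$ and $d:=n$. As data matrices, take the following $O(n^2)$ zero-one matrices in $\mathcal{W}$:

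- $e_ie_k^T+e_ke_i^T$, for all non-conflicting positions $i<k$;
- $D_i:=e_ie_i^T+\sum_{h\neq j}e_{3h}e_{3h}^T$, for all $j$ and all $i\in C_j$.

They span $\mathcal{W}$. Indeed, the first family generates the off-diagonal part of any $W\in\mathcal{W}$. Subtracting a multiple of $D_1$ from the diagonal part makes every $\tau_j$ zero. What remains is a combination of the differences $D_i-D_{3j}=e_ie_i^T-e_{3j}e_{3j}^T$ with $i\in C_j$.

Thus $\mathcal{L}^\perp=\mathcal{W}$, and the construction takes polynomial time. As $I_n\in\mathcal{W}$, we have $F=\{0\}$ and $\mathrm{SD}(F)=1$.

**From an FR sequence to an assignment.** Suppose that an FR sequence has length at least $n$. By (3), its first exposing vector has rank one, so $W_1=xx^T$ for some $x\neq0$. For this matrix, (4) says that

$$x(i)x(k)=0\ \text{ whenever } i,k\text{ conflict},\qquad \sum_{i\in C_j}x(i)^2=\frac{\|x\|^2}{q}>0\ \text{ for every } j.$$

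By the first condition, the literals at the positions where $x$ is non-zero can all be made true at once. By the second, every clause contains one of them. So the formula is satisfiable.

**From an assignment to an FR sequence.** Given a satisfying assignment, choose for each $j$ a position $t_j\in C_j$ whose literal is true. No two chosen positions conflict. Define $x:=e_{t_1}+\dots+e_{t_q}$ and

$$M_i:=2e_ie_i^T-xe_{t_j}^T-e_{t_j}x^T\qquad\text{for all } j\text{ and all } i\in C_j. \tag{5}$$

Every non-zero off-diagonal entry of $xx^T$ or of $M_i$ is indexed by two chosen positions. All the sums $\tau_h(xx^T)$ equal one. The diagonal of $M_i$ is $2e_i-2e_{t_j}$, so all the sums $\tau_h(M_i)$ equal zero. Hence $xx^T$ and all the $M_i$ belong to $\mathcal{W}$.

Use $xx^T$ in the first FR step, which gives $V_2=x^\perp$. By (5),

$$v^TM_iv=2v(i)^2\qquad\text{for all } v\in x^\perp.$$

So on any subspace of $x^\perp$ the form of $M_i$ is non-negative, and the update (2) imposes the equation $v(i)=0$.

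Now use the $n-1$ matrices $M_i$ with $i\neq t_1$, in any order. Since $x(t_1)=1$, the $n$ equations

$$x^Tv=0,\qquad v(i)=0\quad(i\neq t_1)$$

are linearly independent. Each therefore lowers the dimension by exactly one. Thus all $n$ steps are FR steps, and they end at $\{0\}$, where the FRA stops. This is an FR sequence of length $n$. $\square$

The length of a longest FR sequence answers MSD-SDP, so finding such a sequence is NP-hard as well.

The property $F=\{0\}$ is not essential. If we append a zero row and column to every data matrix, the feasible set becomes a ray, as in [3]. Each subspace $V_s$ is then replaced by $V_s\oplus\mathbb{R}$, and the lengths of the FR sequences do not change.

We close by illustrating (5), with shorter clauses to keep the matrices small.

**Example 3.1.** For the formula $(u_1\vee u_2)\wedge(\bar u_1)$, take $C_1=\{1,2\}$ and $C_2=\{3\}$. The subspace (4) is given by $W(1,3)=0$ and $W(1,1)+W(2,2)=W(3,3)$. The satisfying assignment selects $t_1=2$ and $t_2=3$, and the resulting FR sequence is

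$$xx^T=\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix},\qquad M_1=\begin{bmatrix}2&0&0\\0&-2&-1\\0&-1&0\end{bmatrix},\qquad M_3=\begin{bmatrix}0&0&0\\0&0&-1\\0&-1&0\end{bmatrix}.$$

The three steps impose $v(2)+v(3)=0$, then $v(1)=0$, and finally $v(3)=0$.
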